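\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb,enumerate,fullpage,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\dt}{\,\frac{\mathrm dt}{t}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Bernoulli}{\mathrm{Bernoulli}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{Variational bounds and a Stieltjes representation for Lyapunov exponents related to random Fibonacci sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Lyapunov exponent $\lambda$ of i.i.d.\ products of matrices with rows $(\epsilon,1)$ and $(1,0)$. Suppose that $\epsilon\ge0$ is not almost surely zero and that $\E\log^+\epsilon<\infty$. We prove that $\lambda$ is the minimum of one explicit variational problem and the maximum of another, and we obtain monotone upper and lower bounds converging to $\lambda$. This extends a theorem of Majumdar, Mariano, Panzo, Peng and Sisti from $\Bernoulli(\frac12)$ to all such laws. For $\epsilon\sim\Bernoulli(p)$ we prove that $\lambda(p)=p\int(1-px)^{-1}\dd\rho(x)$, where $\rho$ is a positive measure with support exactly $[0,\frac12]$. Hence all derivatives of $\lambda(p)$ are positive on $[0,1]$, and $\lambda(p)$ extends holomorphically to $\C\setminus[2,\infty)$ and to no larger open subset of $\C$. We deduce closed-form bounds that differ by less than $1.6\%$ for all $0<p\le1$. The variational principle also holds for Schr\"odinger matrices whose random entry is non-constant and has a finite moment of some positive order.
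\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

The aim of this paper is to characterize certain Lyapunov exponents by a pair of dual variational problems, and to use that characterization both for bounds and for the dependence on a parameter. Let $\epsilon_1,\epsilon_2,\dots$ be independent copies of a random variable $\epsilon$, and put
\begin{equation}\label{model}
Y_i=\begin{pmatrix}\epsilon_i&1\\1&0\end{pmatrix},\qquad
\lambda=\lim_{n\to\infty}\frac1n\E\big[\log\|Y_n\cdots Y_1\|\big].
\end{equation}
The \emph{Lyapunov exponent} $\lambda$ measures the growth of solutions of $g_{n+1}=\epsilon_ng_n+g_{n-1}$. We allow two kinds of entry.
\begin{itemize}
\item \emph{Non-negative entries}: $\epsilon\ge0$, $\Prob(\epsilon>0)>0$ and $\E\log^+\epsilon<\infty$.
\item \emph{Imaginary entries}: $\epsilon=i\eta$, where $\eta$ is real and non-constant and $\E|\eta|^\alpha<\infty$ for some $\alpha>0$.
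\end{itemize}
In the second case, conjugation by $\mathrm{diag}(1,i)$ turns $Y_1$ into $i$ times the Schr\"odinger matrix $\left(\begin{smallmatrix}\eta&-1\\1&0\end{smallmatrix}\right)$. So this case is the one-dimensional Anderson model at an arbitrary real energy.

Our starting point is the work of Majumdar, Mariano, Panzo, Peng and Sisti \cite{MMPPS} on $\epsilon\sim\Bernoulli(p)$. They proved that
\begin{equation}\label{oldp}
\frac{p\log3}{4-p}\le\lambda(p)\le\frac{p\log3}{2}.
\end{equation}
For $p=\frac12$, their main theorem characterizes $\lambda$ as the common limit of bounds
\begin{equation}\label{oldhalf}
\frac{\log c_n}{(n+7)2^n}\le\lambda\le\frac{\log c_n}{(n+4)2^n},
\end{equation}
where $c_n$ is a product of $2^n$ integers from a Fibonacci-like array. The gap in \eqref{oldhalf} is asymptotic to $3\lambda/n$, and $n=25$ gives approximately $[0.204266,\,0.225397]$. They remark that they see no convenient analogue for other $p$. The invariant measure of this model is described in \cite{Goswami}.

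Much is known about evaluating individual exponents. For finite families of positive matrices there are very fast algorithms \cite{Pollicott,JM}. Other bounds appear in \cite{PJ,ST}, and accurate computations for the related Minkowski question mark measure appear in \cite{Alkauskas,Pollicott2}. For random Fibonacci sequences with signs, see \cite{Viswanath,JRR}. Bercu and Gamboa \cite{BG} recently solved a different Bernoulli--Fibonacci model, in which one of the two matrices is singular. As to parameters, Peres proved that a simple top exponent is analytic in the (positive) probability weights of a finitely supported law, and he gave domains of continuation \cite{Peres1,Peres2}.

We make no claim to a faster algorithm than those above. The contributions here are an exact two-sided variational characterization, and a global description of $\lambda(p)$ that gives the sign of every derivative and the maximal domain of holomorphy. We have not found either in the literature.

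The main results are the following. Write $W(t)=\E e^{-t\epsilon}$. For a complex measure $m$ on the closed right half-plane minus the origin, with $\int|\log z|\dd|m|<\infty$, put
\[
\En(m)=\int_0^\infty\frac{\big|\int\big(e^{-tz}-W(t)e^{-t/z}\big)\dd m(z)\big|^2}{1-|W(t)|^2}\dt .
\]
\begin{enumerate}
\item \textbf{Variational principle} (See Theorem \ref{thm:var}): For every non-negative or imaginary entry,
\[
\lambda=\min\Big\{2\En(m):\textstyle\int\mathrm dm=1,\ \Re\int\log z\dd m=0\Big\}
=\max\Big\{\dfrac1{2\En(m)}:\textstyle\int\mathrm dm=0,\ \int\log z\dd m=1\Big\}.
\]

\item \textbf{Converging bounds} (See Theorems \ref{thm:ritz} and \ref{thm:rate}): For every non-negative entry, two explicit matrices of order $n+1$ give bounds $P_n\uparrow\lambda$ and $Q_n\downarrow\lambda$. For $\epsilon\sim\Bernoulli(p)$ with $0<p\le1$,
\[
Q_n-P_n\le\frac{6000\,p}{n+1}\,e^{-6\sqrt n}.
\]
At $p=\frac12$, the interval $[P_0,Q_0]$ already lies inside the one given by \eqref{oldhalf} with $n=25$.

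\item \textbf{Stieltjes representation} (See Theorems \ref{thm:stieltjes} and \ref{thm:support}): For $\epsilon\sim\Bernoulli(p)$,
\[
\lambda(p)=\int_0^{1/2}\frac{p}{1-px}\dd\rho(x),
\]
where $\rho$ is a finite positive measure with support $[0,\frac12]$. The representation, without the assertion about the support, also holds for a $\Bernoulli(p)$ variable times any independent non-negative entry.

\item \textbf{Closed-form bounds} (See Theorem \ref{thm:closed}): Let $\theta=\frac{1+\sqrt5}2$. For $\epsilon\sim\Bernoulli(p)$ with $0<p\le1$,
\[
\frac{p}{\frac{p}{\log\theta}+\frac{1-p}{c_-}}\le\lambda(p)\le\frac{p}{\frac{p}{\log\theta}+\frac{1-p}{c_+}},
\]
with best possible constants $c_-=0.3906\ldots$ and $c_+=\lambda'(0)<0.3968$. The ratio of the two sides is below $1.016$. In \eqref{oldp} it is at least $1.5$.
\end{enumerate}

Several ideas come from elsewhere. Taking the Fourier or Laplace transform of the invariant measure is a classical device for disordered chains; see \cite{CTT}. The symmetry behind Lemma \ref{lem:pairing} is the one that makes the Gauss transfer operator self-adjoint in Babenko's work \cite{Babenko}. For Schr\"odinger operators, a representation of $\lambda$ through Frullani's integral and squared Fourier transforms is derived in \cite[Section 4]{Markov}. Our identity \eqref{energy} is of that kind, and we claim no novelty for it. The dual principles and the passage to a Stieltjes integral are modelled on the theory of effective conductivity \cite{CG,GP}. A different variational formula, for Brownian motion in a stationary potential, is in \cite{Ruess}.

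Section \ref{sec:prelim} collects facts about the invariant measure, and Section \ref{sec:var} proves the variational principle. Section \ref{sec:nonneg} constructs the converging bounds. Section \ref{sec:bern} treats the Bernoulli model. Section \ref{sec:stable} gives applications to symmetric Schr\"odinger entries, including the Cauchy model of \cite{MMPPS} and Viswanath's constant.

\section{Preliminaries}\label{sec:prelim}

Let $\HH=\{z\in\C:\Re z\ge0,\ z\ne0\}$, and let $\log$ be the principal branch. We write $\sim$ for equality in law. We use Frullani's formula
\begin{equation}\label{frullani}
\int_0^\infty\big(e^{-ta}-e^{-tb}\big)\dt=\log b-\log a,\qquad\Re a,\ \Re b>0,
\end{equation}
and two standard results on random matrices. For the first see \cite[Chapter II]{BL}, and for the second see \cite[Chapter VI]{BL} or \cite[Theorem 14.1]{BQ}.

\begin{thm}[Furstenberg]\label{thm:furst}
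Let $Y$ be a random real $2\times2$ matrix with $|\det Y|=1$ and $\E\log\|Y\|<\infty$. Suppose that the closed group generated by the support of its law is not compact and preserves no finite union of lines. Then there is a unique invariant probability measure on the projective line, and it has no atoms. If the direction of $\mathbf x$ has this law and is independent of $Y$, then $\lambda=\E\log(\|Y\mathbf x\|/\|\mathbf x\|)>0$.
\end{thm}

\begin{thm}[Guivarc'h]\label{thm:guiv}
If in addition $\E\|Y\|^\alpha<\infty$ for some $\alpha>0$, then there are $C,\beta>0$ such that every arc of length $\ell$ has invariant measure at most $C\ell^\beta$.
\end{thm}

\begin{lem}\label{lem:X}
For a non-negative or imaginary entry $\epsilon$, there is an $\HH$-valued random variable $X$, independent of $\epsilon$ and with no atoms on the imaginary axis, such that
\[
X\sim\epsilon+\frac1X,\qquad\E\big|\log|X|\big|<\infty,\qquad\lambda=\E\log|X|>0.
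\]
If $W$ is real-valued, then $X\sim\overline X$. If $\epsilon$ is non-negative, then $X>0$, and the functions $\phi(t)=\E e^{-tX}$ and $\psi(t)=\E e^{-t/X}$ satisfy, for some constant $C$,
\begin{equation}\label{small}
1-\psi(t)\le1-\phi(t)\le C\big(1-W(t)\big),\qquad0<t\le1.
\end{equation}
\end{lem}

\begin{proof}
If $\epsilon$ is a positive constant, let $X$ be the positive eigenvalue of $Y_1$. Otherwise consider the real matrices $Y_1$, or $\left(\begin{smallmatrix}\eta&-1\\1&0\end{smallmatrix}\right)$ in the imaginary case. Two distinct values $a,b$ of the random entry put $\left(\begin{smallmatrix}1&a-b\\0&1\end{smallmatrix}\right)$ in the group. This element has unbounded powers. Its only finite orbit on $\mathbb R\cup\{\infty\}$ is $\{\infty\}$, which the generators move. Hence Theorem \ref{thm:furst} applies.

In the imaginary case we obtain a real variable $X_0\sim\eta-1/X_0$, and we set $X=iX_0$. Theorem \ref{thm:guiv} gives the logarithmic moment. If $W$ is real, then $\eta$ is symmetric, and so is $X_0$ by uniqueness.

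In the non-negative case the compact set $[0,\infty]$ is mapped into itself, so it carries the invariant measure. Let $X$ have this law. Then $0<X<\infty$ almost surely, and $\phi=W\psi$. Choose $\delta>0$ with $r=\Prob(\epsilon\ge\delta)>0$. We have $1/X\sim1/(\epsilon+1/X)\le\min(1/\epsilon,X)$, so
\[
(1-\phi)-(1-W)\le1-\psi\le rt/\delta+(1-r)(1-\phi).
\]
Thus $r(1-\phi)\le rt/\delta+1-W$. By concavity, $1-W(t)\ge t(1-W(1))$ on $[0,1]$, and \eqref{small} follows. For $x\ge0$, the integral $\int_0^1(1-e^{-tx})\dd t/t$ differs from $\log^+x$ by a bounded amount. Therefore
\begin{equation}\label{logmom}
\int_0^1(1-W)\dt<\infty,
\end{equation}
and \eqref{small} shows that $\log^+X$ and $\log^+(1/X)$ are integrable.

Finally, in both cases the real matrix maps $(x,1)$ to $x\,(x',1)$, where $x'$ is the projective image of $x$. Under the invariant law, $\log\|(x,1)\|$ and $\log\|(x',1)\|$ are integrable and have the same mean. So Theorem \ref{thm:furst} gives $\lambda=\E\log|X|$.
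\end{proof}

From now on $\nu$ denotes the law of $X$, and $\Omega=\E\log X$, so that $\Re\Omega=\lambda$. For both kinds of entry we put $\phi(t)=\E e^{-tX}$ and $\psi(t)=\E e^{-t/X}$. Then $\phi=W\psi$. Also, $|W(t)|<1$ for all $t>0$ outside a discrete set.

\section{The Variational Principle}\label{sec:var}

\begin{defn}
A \emph{trial measure} is a complex Borel measure $m$ on $\HH$ with $\int|\log z|\dd|m|<\infty$. We set
\[
\phi_m(t)=\int e^{-tz}\dd m,\qquad\psi_m(t)=\int e^{-t/z}\dd m,\qquad M(m)=m(\HH),\qquad L(m)=\int\log z\dd m.
\]
The \emph{energy} of $m$ is
\[
\En(m)=\int_0^\infty\frac{|\phi_m-W\psi_m|^2}{1-|W|^2}\dt\in[0,\infty].
\]
\end{defn}

The energy depends on the model only through $W$. The next lemma links it to the invariant measure.

\begin{lem}\label{lem:pairing}
For every trial measure $m$,
\begin{equation}\label{pairing}
\lim_{\delta\downarrow0}\int_0^\infty e^{-\delta t}\,\psi\,(W\psi_m-\phi_m)\dt=L(m)-\Omega M(m).
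\end{equation}
\end{lem}

\begin{proof}
For $x,z\in\HH$ put $a=x+1/z$ and $b=z+1/x$, so that $b=(z/x)a$. Since $W\psi=\phi$,
\[
\psi\,(W\psi_m-\phi_m)=\iint\big(e^{-ta}-e^{-tb}\big)\dd\nu(x)\dd m(z).
\]
The integrand has modulus at most $\min(2,t|a-b|)$. The integral of this bound against $e^{-\delta t}\dd t/t$ is at most $C_\delta(1+|\log x|+|\log z|)$. By Fubini's theorem and \eqref{frullani}, the integral in \eqref{pairing} equals
\begin{equation}\label{dbl}
\iint\big[\log(\delta+b)-\log(\delta+a)\big]\dd\nu(x)\dd m(z).
\end{equation}
When $\Re a\ge0$ we have $(\delta+|a|)/\sqrt2\le|\delta+a|\le\delta+|a|$, and likewise for $b$. So the real part of the bracket is at most $\log\sqrt2+\big|\log|z/x|\big|$ in modulus. Its imaginary part is at most $\pi$ in modulus. Both bounds are independent of $\delta$.

For fixed $z$, the equation $a=0$ forces $x$ to be one particular point of the imaginary axis. Hence $a\ne0$ for $\nu$-almost every $x$. Whenever $a\ne0$,
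\[
\log b-\log a=\log z-\log x.
\]
Indeed, for $x,z$ in the open half-plane both sides have the same exponential and have imaginary part in $(-\pi,\pi)$. The remaining cases follow by continuity. Dominated convergence in \eqref{dbl} finishes the proof.
\end{proof}

\begin{thm}\label{thm:var}
Let $\epsilon$ be a non-negative or imaginary entry. Every trial measure $m$ satisfies
\begin{equation}\label{master}
|L(m)-\Omega M(m)|^2\le2\lambda\,\En(m).
\end{equation}
Moreover,
\begin{align}
\lambda&=\min\big\{2\En(m):M(m)=1,\ \Re L(m)=0\big\}\label{min}\\
&=\max\Big\{\frac1{2\En(m)}:M(m)=0,\ L(m)=1\Big\}.\label{max}
\end{align}
If $\check\nu$ is the law of $1/\overline X$, then the minimum is attained at $(\nu+\check\nu)/2$ and the maximum at $(\nu-\check\nu)/(2\lambda)$.
\end{thm}

\begin{proof}
The measure $\check\nu$ has $\phi_{\check\nu}=\overline\psi$, $\psi_{\check\nu}=\overline{W\psi}$, $M(\check\nu)=1$ and $L(\check\nu)=-\overline\Omega$. Thus
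\[
\phi_{\check\nu}-W\psi_{\check\nu}=(1-|W|^2)\overline\psi.
\]
Lemma \ref{lem:pairing} with $m=\check\nu$, together with monotone convergence, gives
\begin{equation}\label{energy}
\En(\check\nu)=\int_0^\infty(1-|W|^2)|\psi|^2\dt=\Omega+\overline\Omega=2\lambda.
\end{equation}
For general $m$, the Cauchy--Schwarz inequality and \eqref{energy} give
\[
\Big(\int_0^\infty|\psi|\,|W\psi_m-\phi_m|\dt\Big)^2\le2\lambda\,\En(m).
\]
By Lemma \ref{lem:pairing}, this implies \eqref{master}.

Under the constraints in \eqref{min}, the left side of \eqref{master} is at least $\lambda^2$, so $\lambda\le2\En(m)$. Under those in \eqref{max} it equals $1$, so $\lambda\ge1/(2\En(m))$. The two measures named in the theorem satisfy the respective constraints. Since $\phi_\nu-W\psi_\nu=0$, their energies are $\En(\check\nu)/4=\lambda/2$ and $\En(\check\nu)/(4\lambda^2)=1/(2\lambda)$. So both bounds are attained.
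\end{proof}

When $W$ is real, the two problems simplify. Call $m$ \emph{even} or \emph{odd} if its image under $z\mapsto1/z$ is $m$ or $-m$, respectively. Put
\[
\tau=\frac{1-W}{1+W},\qquad\|f\|_+^2=\int_0^\infty\tau|f|^2\dt,\qquad\|f\|_-^2=\int_0^\infty\frac{|f|^2}{\tau}\dt,
\]
and let $u=(\phi+\psi)/2$ and $v=(\phi-\psi)/2$.

\begin{cor}\label{cor:real}
Suppose that $W$ is real-valued. Then
\begin{equation}\label{real}
\lambda=\min_{m\text{ even},\ M(m)=1}2\|\phi_m\|_+^2=\max_{m\text{ odd}}\Big(2\Re L(m)-2\|\phi_m\|_-^2\Big).
\end{equation}
The extrema are attained with $\phi_m=u$ and $\phi_m=v$. For competitors of finite energy, the two functionals differ from $\lambda$ by exactly $2\|\phi_m-u\|_+^2$ and $2\|\phi_m-v\|_-^2$, respectively.
\end{cor}

\begin{proof}
If $m$ is even, then $\psi_m=\phi_m$, $L(m)=0$ and $\En(m)=\|\phi_m\|_+^2$. If $m$ is odd, then $\psi_m=-\phi_m$, $M(m)=0$ and $\En(m)=\|\phi_m\|_-^2$. In the odd case with $\En(m)<\infty$, \eqref{master} gives
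\[
2\Re L(m)-2\En(m)\le2\sqrt{2\lambda\En(m)}-2\En(m)\le\lambda.
\]
Since $X\sim\overline X$, the measure $\check\nu$ is the law of $1/X$. So $(\nu+\check\nu)/2$ is even and $(\nu-\check\nu)/2$ is odd. Both have energy $\lambda/2$, and the second has $L=\lambda$. This proves \eqref{real}. The last assertion follows by expanding each quadratic functional about its extremizer, where the first variation vanishes.
\end{proof}

\section{Non-negative Entry Model}\label{sec:nonneg}

In this section $\epsilon$ is any non-negative entry. We restrict \eqref{real} to finite-dimensional spaces that do not depend on the law of $\epsilon$. Define functions $e_k$ by
\begin{equation}\label{gen}
\exp\Big(-t\,\frac{1+w}{1-w}\Big)=\sum_{k\ge0}e_k(t)w^k,\qquad|w|<1.
\end{equation}
Then $e_0=e^{-t}$. Differentiating in $w$ shows that for $k\ge1$,
\[
e_k(t)=-\frac{2t}{k}\,e^{-t}L^{(1)}_{k-1}(2t),
\]
where the $L^{(\alpha)}_j$ are the Laguerre polynomials. Their orthogonality relations and the identity $L^{(1)}_{k-1}=\sum_{j<k}L_j^{(0)}$ give
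\begin{equation}\label{norms}
\int_0^\infty e_k^2\dt=\frac1k,\qquad\int_0^\infty\frac{e_k^2}{t}\dt=\frac2k,\qquad k\ge1.
\end{equation}
We have $\tau\le1-W\le1$. Also $1/\tau\le2/(1-W)\le C(1+1/t)$, because $1-W$ is concave and increasing. Hence the norms $\|e_k\|_\pm$ are bounded over $k\ge1$. By \eqref{logmom}, $\|e_0\|_+$ is finite as well.

\begin{defn}\label{def:PQ}
For $n\ge0$, define matrices indexed by $0\le j,k\le n$, and a vector, by
\[
(\mathbf A_n)_{jk}=\int_0^\infty\frac{e_{2j+1}e_{2k+1}}{\tau}\dt,\qquad
(\mathbf B_n)_{jk}=\int_0^\infty\tau\,e_{2j}e_{2k}\dt,\qquad
\mathbf b_n=\Big(1,\frac13,\dots,\frac1{2n+1}\Big)^{T}.
\]
Both matrices are Gram matrices of linearly independent functions, so they are positive definite. Set
\[
P_n=2\,\mathbf b_n^T\mathbf A_n^{-1}\mathbf b_n,\qquad Q_n=\frac2{(\mathbf B_n^{-1})_{00}}.
\]
\end{defn}

\begin{thm}\label{thm:ritz}
For every non-negative entry,
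\[
P_0\le P_1\le\cdots\le\lambda\le\cdots\le Q_1\le Q_0,\qquad\lim_{n\to\infty}P_n=\lim_{n\to\infty}Q_n=\lambda.
\]
\end{thm}

\begin{proof}
Define trial measures $m_k$ by
\[
\int f\dd m_k=\frac1{2\pi i}\oint_{|w|=1/2}f\Big(\frac{1+w}{1-w}\Big)\frac{\mathrm dw}{w^{k+1}}.
\]
The map $z\mapsto1/z$ corresponds to $w\mapsto-w$, so $m_k$ has the parity of $k$. By Cauchy's formula, $\phi_{m_k}=e_k$, $M(m_0)=1$, $M(m_k)=0$ for $k\ge1$, and $L(m_k)=2/k$ for odd $k$.

It follows that $Q_n$ is the minimum in \eqref{real} restricted to $m_0+\operatorname{span}_{\mathbb R}(m_2,\dots,m_{2n})$. Likewise, $P_n$ is the maximum restricted to $\operatorname{span}_{\mathbb R}(m_1,\dots,m_{2n+1})$. This proves the inequalities. By Corollary \ref{cor:real},
\begin{equation}\label{dist}
\begin{aligned}
Q_n-\lambda&=2\operatorname{dist}_+\big(u,\ e_0+\operatorname{span}(e_2,\dots,e_{2n})\big)^2,\\
\lambda-P_n&=2\operatorname{dist}_-\big(v,\ \operatorname{span}(e_1,\dots,e_{2n+1})\big)^2,
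\end{aligned}
\end{equation}
where the distances are taken in the norms $\|\cdot\|_\pm$.

To see that these distances tend to zero, let $X_N=X$ if $1/N\le X\le N$, and let $X_N=1$ otherwise. Define $u_N,v_N$ from $X_N$ as $u,v$ were defined from $X$. They converge pointwise to $u,v$, and
\[
0\le u_N\le u+e_0,\qquad|v_N|\le\tfrac12\E\big|e^{-tX}-e^{-t/X}\big|\le\min(u,1-u).
\]
The first majorant has finite $\|\cdot\|_+$ norm. The second has finite $\|\cdot\|_-$ norm. Indeed, on $(0,1]$ we have $(1-u)^2/\tau\le C(1-W)$ by \eqref{small}, and \eqref{logmom} applies. On $[1,\infty)$ we have $u^2/\tau\le\tau(1)^{-2}\tau u^2$, because $\tau$ is increasing. Dominated convergence gives $\|u_N-u\|_+\to0$ and $\|v_N-v\|_-\to0$.

Finally, put $w_N=(X_N-1)/(X_N+1)$, so that $|w_N|\le(N-1)/(N+1)$. By \eqref{gen},
\[
u_N=\sum_{k\text{ even}}\E[w_N^k]\,e_k,\qquad v_N=\sum_{k\text{ odd}}\E[w_N^k]\,e_k.
\]
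The coefficients decay geometrically, so these series converge in the respective norms. Hence both distances in \eqref{dist} tend to zero.
\end{proof}

\section{$\Bernoulli(p)$ Parameter Model}\label{sec:bern}

Let $\epsilon_p\sim\Bernoulli(p)$ with $0<p\le1$, and put $q=1-p$. A subscript $p$ records the dependence on $p$ where needed.

\subsection{The Stieltjes representation}

The representation rests on the fact that $1/\tau$ is an affine function of $1/p$. This remains true when $\epsilon_p$ is multiplied by an independent variable, so we begin in that generality.

\begin{thm}\label{thm:stieltjes}
Let $Z$ be a non-negative entry independent of $\epsilon_p$, and let $\lambda(p)$ be the Lyapunov exponent for $\epsilon=\epsilon_pZ$. There is a finite non-zero positive measure $\rho$ on $(0,\frac12]$, independent of $p$, such that
\begin{equation}\label{stieltjes}
\lambda(p)=\int\frac p{1-px}\dd\rho(x),\qquad0<p\le1.
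\end{equation}
In particular, $\lambda$ extends holomorphically to $\C\setminus[2,\infty)$, and $\lambda^{(k)}(p)>0$ for all $k\ge1$ and $0\le p\le1$. With $U(t)=1-\E e^{-tZ}$,
\begin{equation}\label{deriv}
\lambda'(p)=\int_0^\infty U\psi_p^2\dt,\qquad0<p\le1.
\end{equation}
\end{thm}

\begin{proof}
We have $0<U\le1$ on $(0,\infty)$ and $W=1-pU$. Thus
\[
\frac1\tau=\frac1p\cdot\frac2U-1.
\]
Consider the inner product $\langle f,f'\rangle=\int_0^\infty(2/U)f\overline{f'}\dd t/t$, with norm $\|\cdot\|$. Since $\int|f|^2\dd t/t\le\frac12\|f\|^2$, the norm $\|\cdot\|_-$ is equivalent to $\|\cdot\|$ for each $p\in(0,1]$. Let $\mathcal H$ be the closure, in the norm $\|\cdot\|$, of
\[
\{\phi_m:m\text{ an odd trial measure},\ \|\phi_m\|<\infty\}.
\]
This Hilbert space does not depend on $p$. Define a self-adjoint operator $K$ on $\mathcal H$ by
\[
\langle Kf,f'\rangle=\int_0^\infty f\overline{f'}\dt.
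\]
Then $0\le K\le\frac12$, the operator $K$ is injective, and $\|f\|_-^2=\langle(p^{-1}-K)f,f\rangle$.

For odd $m$, inequality \eqref{master} at $p=1$ gives $|L(m)|^2\le2\lambda(1)\|\phi_m\|^2$. So $L(m)$ is a well-defined bounded linear functional of $\phi_m$. Hence there is $g\in\mathcal H$, independent of $p$, with $L(m)=\langle\phi_m,g\rangle$. Corollary \ref{cor:real} becomes
\[
\lambda(p)=\max_{f\in\mathcal H}\Big(2\Re\langle f,g\rangle-2\big\langle(p^{-1}-K)f,f\big\rangle\Big)=\frac p2\big\langle(1-pK)^{-1}g,g\big\rangle.
\]
Let $\rho$ be half the spectral measure of $K$ at $g$. It has no mass at $0$ because $K$ is injective, and it is non-zero because $\lambda(1)>0$. This proves \eqref{stieltjes}. The derivatives are
\[
\lambda^{(k)}(p)=k!\int\frac{x^{k-1}}{(1-px)^{k+1}}\dd\rho(x)>0.
\]

The unique maximizer above is $\frac p2(1-pK)^{-1}g$. By Corollary \ref{cor:real}, it is also $v=-\frac p2U\psi_p$. Therefore
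\begin{equation}\label{resolvent}
(1-pK)^{-1}g=-U\psi_p.
\end{equation}
Since $\lambda'(p)=\frac12\|(1-pK)^{-1}g\|^2$, this proves \eqref{deriv}.
\end{proof}

For the rest of this section $Z=1$, so that $\epsilon=\epsilon_p$ and $U=1-e^{-t}$. Note that
\begin{equation}\label{weights}
\frac1U\le1+\frac1t,\qquad\tau\le\frac{pU}{2-p}\le p,\qquad\frac1\tau\le\frac2p\Big(1+\frac1t\Big).
\end{equation}

\begin{thm}\label{thm:support}
For $\epsilon\sim\Bernoulli(p)$, the support of $\rho$ in $\mathbb R$ is $[0,\frac12]$. Consequently, the Taylor series of $\lambda$ at $0$ has radius of convergence exactly $2$, and $\lambda$ has no holomorphic extension to an open subset of $\C$ strictly containing $\C\setminus[2,\infty)$.
\end{thm}

\begin{proof}
Suppose that $\rho(J)=0$ for a non-empty open interval $J\subset(0,\frac12)$. Put
\[
I=\{1/x:x\in J\},\qquad D=\big(\C\setminus[2,\infty)\big)\cup I.
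\]
By the spectral theorem, $h_p=(1-pK)^{-1}g$ extends to a holomorphic map from $D$ to $\mathcal H$. For $p\in D$ define $\psi_p=-h_p/U$. By \eqref{resolvent}, this agrees with the earlier meaning when $0<p\le1$. Put $a_0=1$ and
\[
a_k(p)=\frac1{(k-1)!}\int_0^\infty t^{k-1}e^{-t}\psi_p(t)\dd t\quad(k\ge1),\qquad F(p,t)=\sum_{k\ge0}\frac{(-t)^k}{k!}\,a_k(p).
\]
The Cauchy--Schwarz inequality and \eqref{weights} give
\[
|a_k(p)|^2\le\frac{\|h_p\|^2}{(k-1)!^2}\cdot\frac{(2k-2)!\,(2k+1)}{2\cdot4^k}\le k\|h_p\|^2,\qquad k\ge1.
\]
So $F$ is holomorphic on $D\times\C$. For $0<p<1$ we have $a_k(p)=\E(1+1/X)^{-k}$, and hence
\begin{equation}\label{Fpos}
F(p,t)=\E\exp\Big(-\frac t{1+1/X}\Big)>0\qquad\text{for all real }t.
\end{equation}
For these $p$, the identity $X\sim\epsilon_p+1/X$ gives $\psi_p=q\phi_p+pF(p,\cdot)$ and $\phi_p=(q+pe^{-t})\psi_p$. Eliminating $\phi_p$, we get
\begin{equation}\label{pole}
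\big(2-p-(1-p)e^{-t}\big)\,\psi_p(t)=F(p,t).
\end{equation}
Both sides are holomorphic in $p\in D$, with values in $L^2$ of any compact subinterval of $(0,\infty)$. Since $D$ is connected, \eqref{pole} holds for every $p\in D$ and almost every $t>0$.

For $p\in I$, the first factor in \eqref{pole} has a simple zero at $t(p)=\log\frac{p-1}{p-2}>0$. As $\psi_p$ is locally square integrable, we must have $F(p,t(p))=0$. The function $p\mapsto F(p,t(p))$ is holomorphic on $D\setminus[1,2]$. This set is open and connected, and it contains both $I$ and $(0,1)$. So $F(p,t(p))=0$ for $0<p<1$ as well. But $t(p)$ is real there, which contradicts \eqref{Fpos}.

Hence the support is $[0,\frac12]$. The Taylor coefficients of $\lambda$ at $0$ are the moments of $\rho$, which gives the radius. A holomorphic extension across an interval of $(2,\infty)$ would be real on that interval. By Stieltjes inversion, $\rho$ would then vanish on an open subinterval of $(0,\frac12)$, which we have excluded.
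\end{proof}

\subsection{Bounds in the general $0<p\le1$ case}

Recall that $\theta=\frac{1+\sqrt5}2$. We first replace \eqref{oldp} by bounds that are exact at $p=1$.

\begin{thm}\label{thm:closed}
For $\epsilon\sim\Bernoulli(p)$ with $0<p\le1$,
\begin{equation}\label{closed}
\frac{p}{\frac p{\log\theta}+\frac{1-p}{c_-}}\le\lambda(p)\le\frac{p}{\frac p{\log\theta}+\frac{1-p}{c_+}},
\end{equation}
where
\[
c_-=\frac{(\log\theta)^2}{\log(1+\theta/2)}=0.3906\ldots,\qquad c_+=\lambda'(0)\le\frac14\log\frac{44}9=0.3967\ldots
\]
Neither $c_-$ nor $c_+$ can be improved. The ratio of the two sides of \eqref{closed} is less than $1.016$, and this remains true if $c_+$ is replaced by $\frac14\log\frac{44}9$.
\end{thm}

\begin{proof}
Let $f(p)=\lambda(p)/p=\int(1-px)^{-1}\dd\rho$. On $[0,1]$, the Cauchy--Schwarz inequality gives
\[
2f'^2=2\Big(\int\frac{x\dd\rho}{(1-px)^2}\Big)^2\le2\int\frac{\mathrm d\rho}{1-px}\int\frac{x^2\dd\rho}{(1-px)^3}=ff''.
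\]
So $h=1/f$ is concave on $[0,1]$.

At $p=1$ we have $X=\theta$ and $\psi_1=e^{-t/\theta}$. Hence $\lambda(1)=\log\theta$, and \eqref{deriv} and \eqref{frullani} give $\lambda'(1)=\log(1+\theta/2)$. Therefore
\[
h(0)=\frac1{c_+},\qquad h(1)=\frac1{\log\theta},\qquad h'(1)=\frac1{\log\theta}-\frac1{c_-}.
\]
The function $h$ lies above its chord and below its tangent at $1$, and this is \eqref{closed}. Letting $p\to0$ shows that $c_+$ is optimal. The first-order expansion at $p=1$ shows that $c_-$ is optimal.

To estimate $c_+$, use $m=\frac12(\delta_x+\delta_{1/x})$ in \eqref{real}, with $x=\theta^2$, so that $x+1/x=3$. Divide by $p$, apply \eqref{weights}, and let $p\to0$. By \eqref{frullani},
\[
c_+\le\int_0^\infty U\phi_m^2\dt=\frac14\log\Big[\Big(1+\frac1{2x}\Big)\Big(1+\frac x2\Big)\Big(\frac43\Big)^2\Big]=\frac14\log\frac{44}9.
\]
The ratio of the two bounds is at most $\frac14\log\frac{44}9\big/c_-=1.0156\ldots$
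\end{proof}

Next we quantify Theorem \ref{thm:ritz}. Since $\lambda(p)\ge c_-\,p$, the following estimate controls the relative error uniformly in $p$.

\begin{thm}\label{thm:rate}
For $\epsilon\sim\Bernoulli(p)$, all $0<p\le1$ and all $n\ge0$,
\[
P_n\le\lambda(p)\le Q_n\qquad\text{and}\qquad Q_n-P_n\le\frac{6000\,p}{n+1}\,e^{-6\sqrt n}.
\]
\end{thm}

\begin{proof}
Put $w=(X-1)/(X+1)$ and $R=\max(X,1/X)$. The variable $\epsilon_p+1/X$ can be less than $1$ only when $\epsilon_p=0$. So for $x\ge1$,
\begin{equation}\label{reflect}
\Prob(X<1/x)=q\,\Prob(X>x).
\end{equation}
It follows that $\Prob(X>x+1)=pq\,\Prob(X>x)+q^2\,\Prob(X>x+1)$, that is,
\[
\Prob(X>x+1)=\frac q{1+q}\,\Prob(X>x).
\]
Together with \eqref{reflect}, this gives $\Prob(R>j)\le2^{1-j}$ for integers $j\ge1$. So $R$ is stochastically dominated by a variable taking each value $j\ge2$ with probability $2^{1-j}$. By \eqref{reflect} we also have $|\E w^k|\le p\,\E|w|^k$ for odd $k$.

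Let
\[
T=\sum_{j\ge0}\E|w|^{2n+2+2j}=\E\frac{|w|^{2n+2}}{1-w^2}.
\]
Now $|w|=(R-1)/(R+1)\le e^{-2/R}$ and $|w|/(1-w^2)\le R/4$. Also $9j/16+4n/j\ge3\sqrt n$. Hence
\[
T\le\frac14\E\big[Re^{-4n/R}\big]\le\frac12\sum_{j\ge2}j\,2^{-j}e^{-4n/j}\le\frac{e^{-3\sqrt n}}2\sum_{j\ge2}j\Big(\frac{e^{9/16}}2\Big)^j\le29\,e^{-3\sqrt n}.
\]

By \eqref{norms} and \eqref{weights}, $\|e_k\|_+^2\le p/k$ and $\|e_k\|_-^2\le6/(pk)$ for $k\ge1$. Since $T<\infty$, the expansions $u=\sum_{k\text{ even}}\E[w^k]e_k$ and $v=\sum_{k\text{ odd}}\E[w^k]e_k$ converge absolutely in the respective norms. Using their partial sums in \eqref{dist}, we obtain
\[
Q_n-\lambda\le\frac{2p}{2n+2}\,T^2,\qquad\lambda-P_n\le\frac{12}{p(2n+3)}\,(pT)^2.
\]
The sum is at most $7pT^2/(n+1)$, and $7\cdot29^2<6000$.
\end{proof}

\subsection{The $p=\frac12$ case}

The matrix entries in Definition \ref{def:PQ} are rational linear combinations of the integrals below. For $0<p<1$ and $s=p/(2-p)$, geometric expansion gives
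\begin{align*}
\int_0^\infty\frac{t^je^{-2t}}{\tau}\dt&=(j-1)!\,\Big(\frac2p\big(\zeta(j)-1\big)-2^{-j}\Big),&&j\ge2,\\
\int_0^\infty\tau\,t^je^{-2t}\dt&=(j-1)!\sum_{k\ge0}(-1)^ks^{k+1}\big((k+2)^{-j}-(k+3)^{-j}\big),&&j\ge1,\\
\int_0^\infty\tau\,e^{-2t}\dt&=\sum_{k\ge0}(-1)^ks^{k+1}\log\frac{k+3}{k+2}.
\end{align*}
In particular, each $P_n$ is a rational function of $p$. At $p=\frac12$,
\[
P_0=\frac6{8\pi^2-51}=0.2146\ldots,\qquad Q_0=\frac23\sum_{k\ge0}\Big(-\frac13\Big)^k\log\frac{k+3}{k+2}=0.2193\ldots
\]
The matrices of order $2$ give $P_1=0.2164\ldots$ and $Q_1=0.2166\ldots$, in agreement with the estimate $\lambda\approx0.2165$ in \cite{MMPPS}.

\begin{remark}
At $n=25$, Theorem \ref{thm:rate} guarantees a gap below $1.1\times10^{-11}$ from two matrices of order $26$. The bounds \eqref{oldhalf} with $n=25$ use $2^{25}$ factors and leave a gap of about $0.021$.
\end{remark}

\section{$\xi\cdot\mathrm{Stable}$ Parameter Model}\label{sec:stable}

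Let $\epsilon=i\eta$ be an imaginary entry with $\eta$ symmetric. Then $W(t)=\E\cos(t\eta)$ is real, and Corollary \ref{cor:real} applies to the matrices $\left(\begin{smallmatrix}\eta&-1\\1&0\end{smallmatrix}\right)$. The minimum in \eqref{real} is monotone in $\tau$. So among such entries, a pointwise smaller characteristic function gives a Lyapunov exponent that is at least as large. For stable laws, including the Gaussian, we can say more.

\begin{prop}\label{prop:stable}
Let $0<\alpha\le2$ and $\E e^{it\eta}=e^{-|t|^\alpha}$. For real $\xi\ne0$, let $\lambda(\xi)$ be the Lyapunov exponent of $\left(\begin{smallmatrix}\xi\eta&-1\\1&0\end{smallmatrix}\right)$. Then $\lambda(\xi)$ is a strictly increasing concave function of $|\xi|^\alpha$, and
\[
\lambda(\xi)\le\Gamma(\alpha)\,\big(|\xi|/2\big)^\alpha.
\]
\end{prop}

\begin{proof}
With $s=|\xi|^\alpha$ we have $\tau=\tanh(st^\alpha/2)$, which is concave and strictly increasing in $s$. By \eqref{real}, $\lambda$ is a minimum of concave functions of $s$, so it is concave. If $s'<s$, inserting the minimizer for $s$ into the functional for $s'$ gives a strictly smaller value. Hence $\lambda$ is strictly increasing. For the upper bound, take $m=\delta_1$ and use $\tanh y\le y$.
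\end{proof}

\begin{remark}
For $\alpha=1$ we have $W(t)=e^{-|\xi|t}$, exactly as for the constant entry $\epsilon=|\xi|$. By Theorem \ref{thm:var} the two models have the same exponent, namely $\log\frac{|\xi|+\sqrt{\xi^2+4}}2$. This recovers the known Cauchy formula \cite[Proposition 4.1]{MMPPS} and serves as a check on the imaginary case.
\end{remark}

\begin{remark}
Consider Viswanath's recurrence $g_{n+1}=g_n+\sigma_ng_{n-1}$ with independent fair signs $\sigma_n$ \cite{Viswanath}. Put $s_0=s_1=1$, $s_{n+1}=-\sigma_ns_{n-1}$ and $h_n=s_ng_n$. Then $h_{n+1}=\eta_nh_n-h_{n-1}$, where the $\eta_n=s_ns_{n+1}=-\sigma_n\eta_{n-1}$ are again independent fair signs. Here $W(t)=\cos t$, so \eqref{real} characterizes Viswanath's constant by
\[
\log(1.13198824\ldots)=\min_{m\text{ even},\ M(m)=1}2\int_0^\infty\tan^2\Big(\frac t2\Big)\,|\phi_m(t)|^2\dt.
\]
The functions $e_k$ have infinite energy for this weight, and Theorem \ref{thm:ritz} does not cover this case.
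\end{remark}

\end{document}
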